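# Mean-Field Games Reduce to Single-Agent RL by a Majority Vote: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, He and Krause (2024) showed that an approximate Nash Equilibrium of a Mean-Field Game can be learned from a model class $\mathcal M$ by solving at most $\log_2|\mathcal M|+1$ single-agent problems. The cost of each is governed by the Partial Model-Based Eluder Dimension (P-MBED). We give a short, self-contained proof of this result. The equilibrium gap of each model is written as the optimality gap of an affine function, and Kakutani's theorem is applied once to a weighted sum of these functions. This replaces the policy cover, the interpolated model and the case analysis of the original argument. The simplified algorithm keeps the bound on the number of rounds and has a smaller sample bound. The horizon factor drops from $H^7$ to $H^4$, one logarithmic factor is saved, and the bound for the second type of P-MBED is no longer exponential in $H$.

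## 1 Introduction

Mean-Field Games (MFGs) describe large populations of identical agents who interact through their state density (Huang et al., 2006; Lasry and Lions, 2007). When the dynamics are unknown, a learner seeking a Nash Equilibrium (NE) faces a difficulty absent from single-agent reinforcement learning (RL). Every population policy creates a different environment, and there is a continuum of such policies.

Huang, He and Krause (2024), hereafter HHK, proved that logarithmically many of these environments suffice. They choose each population policy so that exploring its environment either certifies an approximate NE or rules out half of the candidate models. To find this policy, they distinguish two cases. In the harder case, they cover the policy space, select a central model at each point of the cover, and interpolate inside a new class of policy-aware models. They then prove that the interpolant has an equilibrium and bound the interpolation error by repeated changes of measure. This raises a question:

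> **Can the halving policy be obtained directly, without building an auxiliary model?**

We show that it can. Our contributions are as follows.

- In Sec. 4.1, we give a streamlined algorithm that meets every guarantee in the main theorem of HHK (their Thm. 4.1 and its formal version), for both types of P-MBED.
- In Sec. 4.2, we obtain the halving policy from one telescoping identity and one fixed point.
- In Appx. A, we analyze the single-agent step from scratch. The density error is read directly from the likelihood and is never propagated through the horizon.

The only results we use without proof, apart from finite-horizon dynamic programming, are Kakutani's theorem and the inequalities of Ville and Azuma.

### 1.1 Related Work

**Mean-Field Games.** Huang, Yardim and He (2024) analyze likelihood-based learning with an eluder dimension over states, actions and densities. Makkar et al. (2026) study offline learning under coverage conditions. HHK is the closest work, and we know of no other proof of their theorem. We keep four of their ideas:

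- halving the class with a sequence of reference policies;
- using the fact that two majorities intersect;
- using cutoff weights to make a fixed-point argument continuous;
- eliminating models by likelihood on deviating and non-deviating trajectories.

Our change is to average affine objectives, with weights attached to the models themselves. The identity behind these objectives is a form of the performance difference lemma (Kakade and Langford, 2002). Stepwise decompositions of the NE gap also appear in Cheng and Jaimungal (2023).

**Single-Agent RL.** Our statistical tools are standard, and we reprove them in Appx. B. They are the likelihood supermartingale (Zhang, 2006; used in RL by Agarwal et al., 2020, and Liu et al., 2023), the simulation lemma (Kearns and Singh, 2002), and the eluder pigeonhole argument (Russo and Van Roy, 2013).

**Halving and Majorities.** Halving is a classical technique in online learning (Littlestone, 1988). Intersecting majorities underlie robust estimation in metric spaces (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). Chen et al. (2024) use Brouwer's theorem to choose queries that discard many candidates for the fixed point of a contraction.

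## 2 Background

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[u]^+=\max\{u,0\}$. The set of distributions on a finite set $\mathcal X$ is $\Delta(\mathcal X)$.

**Mean-Field Markov Decision Process.** The following are known to the learner: finite state and action spaces $\mathcal S,\mathcal A$ of arbitrary size, a horizon $H$, an initial distribution $\mu_1$, and rewards $r_h:\mathcal S\times\mathcal A\times\Delta(\mathcal S)\to[0,1/H]$. A model $M$ consists of kernels $\mathbb P_{M,h}(\cdot|s,a,\mu)\in\Delta(\mathcal S)$ for $h\in[H]$.

The Markov policies form the compact convex set $\Pi=\Delta(\mathcal A)^{[H]\times\mathcal S}$. A policy $\pi$ induces densities $\mu^\pi_{M,1}=\mu_1$ and
$$\mu^\pi_{M,h+1}=\sum_{s,a}\mu^\pi_{M,h}(s)\,\pi_h(a|s)\,\mathbb P_{M,h}(\cdot|s,a,\mu^\pi_{M,h}).$$
Freezing these densities gives an ordinary MDP $M(\pi)$. Its transitions and rewards at $x=(s,a)$ are
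$$P^\pi_{M,h}(\cdot|x)=\mathbb P_{M,h}(\cdot|x,\mu^\pi_{M,h}),\qquad r^\pi_{M,h}(x)=r_h(x,\mu^\pi_{M,h}).$$
Note that $\mu^\pi_{M,h}$ is the law of $s_h$ when $\pi$ itself is run in $M(\pi)$.

Let $J_M(\sigma;\pi)$ be the expected return of $\sigma\in\Pi$ in $M(\pi)$. The NE gap is
$$\mathcal E_M(\pi)=\max_{\sigma\in\Pi}J_M(\sigma;\pi)-J_M(\pi;\pi),$$
and $\pi$ is an $\varepsilon$-NE of $M$ if $\mathcal E_M(\pi)\le\varepsilon$.

**Model-Based Setting.** The learner holds a finite class $\mathcal M$ and seeks an $\varepsilon$-NE of the true model $M^*$.

**Assumption 1 (Realizability).** $M^*\in\mathcal M$.

**Assumption 2 (Lipschitz Continuity).** For all $M\in\mathcal M$, all $h$ and $x$, and all feasible densities $\mu,\mu'\in\{\mu^\pi_{N,h}:N\in\mathcal M,\ \pi\in\Pi\}$,
$$\|\mathbb P_{M,h}(\cdot|x,\mu)-\mathbb P_{M,h}(\cdot|x,\mu')\|_1\le L_T\|\mu-\mu'\|_1,\qquad |r_h(x,\mu)-r_h(x,\mu')|\le L_r\|\mu-\mu'\|_1 .$$

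**Definition 2.1 (Sampling Model).** A query $(\sigma,\pi)$ returns a fresh trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ of $\sigma$ in $M^*(\pi)$.

The return $J_M$ is continuous on $\Pi\times\Pi$. Indeed, if $\mu^\pi_{M,h}$ is continuous in $\pi$, then Assumption 2 shows that $P^\pi_{M,h}$ and $r^\pi_{M,h}$ are too, and hence so is $\mu^\pi_{M,h+1}$. The return is a polynomial in these quantities and $\sigma$.

## 3 Partial Model-Based Eluder Dimension

**Definition 3.1 (Eluder Dimension).** Let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\to[0,2]$. A sequence $x_1,\dots,x_n$ is *$u$-independent* if, for every $i$, some $f\in\mathcal F$ satisfies
$$\sum_{j<i}f(x_j)^2\le u^2\quad\text{and}\quad f(x_i)>u.$$
We let $\dim(\mathcal F,\alpha)$ be the greatest length of a sequence that is $u$-independent for some $u\ge\alpha$. By convention, it is at least $1$.

**Definition 3.2 (P-MBED; HHK).** For $\pi\in\Pi$ and $h\in[H]$, let
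$$\begin{aligned}
\mathcal F^{\rm I}_{\pi,h}&=\big\{x\mapsto\|P^\pi_{M,h}(\cdot|x)-P^\pi_{N,h}(\cdot|x)\|_1\ :\ M,N\in\mathcal M\big\},\\
\mathcal F^{\rm II}_{\pi,h}&=\big\{x\mapsto\|\mathbb P_{M,h}(\cdot|x,\mu^\pi_{M^*,h})-\mathbb P_{N,h}(\cdot|x,\mu^\pi_{M^*,h})\|_1\ :\ M,N\in\mathcal M\big\}.
\end{aligned}$$
The P-MBED is $d_{\rm I}(\alpha)=\max_{\pi,h}\dim(\mathcal F^{\rm I}_{\pi,h},\alpha)$. The Type II P-MBED is $d_{\rm II}(\alpha)=\max_{\pi,h}\dim(\mathcal F^{\rm II}_{\pi,h},\alpha)$.

Both are non-increasing in $\alpha$.

**Remark 3.3.** We state Assumption 2 and Def. 3.1 in the form that HHK's proof uses: the two densities may come from different models, and every scale $u\ge\alpha$ is allowed. Their printed wording omits these two points. Appx. C shows that their theorem needs both.

## 4 Sample-Efficient Learning in MFGs

### 4.1 Main Algorithm and Main Result

We compare models by the returns they predict under a reference policy $\pi$:
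$$\rho_\pi(M,N)=\max_{\sigma\in\Pi}|J_M(\sigma;\pi)-J_N(\sigma;\pi)|,\qquad \operatorname{diam}_\pi(\mathcal C)=\max_{M,N\in\mathcal C}\rho_\pi(M,N).$$
This is a pseudometric on models. It is continuous in $\pi$, because the returns are continuous and $\Pi$ is compact.

Fix $\varepsilon,\delta\in(0,1)$ and set
$$\eta=\frac{\varepsilon}{4H},\qquad \alpha=\frac{\varepsilon}{16H^2},\qquad \beta=2\log\frac{2|\mathcal M|}{\delta}.$$

Let $\mathcal V\subseteq\mathcal M$. A subset $\mathcal C\subseteq\mathcal V$ is a *tight majority at $\pi$* if
$$|\mathcal C|>|\mathcal V|/2\quad\text{and}\quad\operatorname{diam}_\pi(\mathcal C)<\eta.$$
We call $\pi$ a *majority policy* of $\mathcal V$ if it is an $\varepsilon$-NE of every model in every tight majority at $\pi$. Thm. 4.4 below shows that one always exists.

**Algorithm 1: Model Elimination via Majority Policies**

Initialize $\mathcal V\leftarrow\mathcal M$ and $\ell(M)\leftarrow0$ for all $M$. For rounds $k=1,2,\dots$:

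1. Set $n\leftarrow|\mathcal V|$, and let $\pi$ be a majority policy of $\mathcal V$.
2. While $\operatorname{diam}_\pi(\mathcal V)\ge\eta$:
   - Choose $\sigma\in\Pi$ whose returns $J_M(\sigma;\pi)$ in two models of $\mathcal V$ differ by at least $\eta$.
   - Query $(\sigma,\pi)$, and then $(\pi,\pi)$.
   - For every $M$ and each of the $2H$ observed transitions, add $\log P^\pi_{M,h}(s_{h+1}|s_h,a_h)$ to $\ell(M)$.
   - Set $\mathcal V\leftarrow\{M\in\mathcal V:\ell(M)\ge\max_{N\in\mathcal V}\ell(N)-\beta\}$.
3. If $|\mathcal V|>n/2$, return $\pi$.

The set $\mathcal V$ is never empty, and every completed round that does not return at least halves it. Hence at most $\lfloor\log_2|\mathcal M|\rfloor+1$ rounds are started.

**Theorem 4.1 (Sample Complexity of Learning MFGs).** *Suppose Assumptions 1 and 2 hold, and let*
$$D=\min\{d_{\rm I}(\alpha),\ (1+L_T)^2d_{\rm II}(\alpha)\}.$$
*With probability at least $1-\delta$, Alg. 1 returns an $\varepsilon$-NE of $M^*$ in some round $k\le\log_2|\mathcal M|+1$, and the number of trajectories it uses is*
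$$O\!\left(\frac{H^4\,(D+L_r^2)}{\varepsilon^2}\,\log(2|\mathcal M|)\,\log\frac{2|\mathcal M|}{\delta}\right).$$
*The implied constant is absolute.*

**Comparison with HHK.** Their algorithm has the same bound on the number of rounds, and its sample bound is
$$\tilde O\!\left(\frac{H^7(1+L_rH)^2}{\varepsilon^2}\min\Big\{d_{\rm I}(\varepsilon'),\ H^3(1+L_TH)^2(1+L_T)^{2H}d_{\rm II}(\varepsilon')\Big\}\log^3\frac{|\mathcal M|}{\delta}\right).$$
Here $\varepsilon'$ is a small constant multiple of $\varepsilon/\big(H^3(1+L_rH)(1+L_T)^H\big)$. Since $\varepsilon'\le\alpha$ and $D+L_r^2\le(1+L_r)^2D$, Thm. 4.1 implies that Alg. 1 meets this bound.

We simplify the algorithm along with the proof, and do not analyze HHK's own pseudocode. Their reduction to single-agent RL is preserved, because each round samples from just one MDP, $M^*(\pi)$. Alg. 1 also needs no knowledge of $D$, $L_T$ or $L_r$.

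### 4.2 Algorithm Design and Proofs

#### 4.2.1 The Single-Agent Step

The while-loop explores $M^*(\pi)$ until the surviving models nearly agree on the return of every policy. The next theorem bounds its length and is proved in Appx. A.

**Theorem 4.2 (Model Elimination).** *Let $B=8\beta+4$ and $T=\lceil25(D+L_r^2)B/\alpha^2\rceil$. With probability at least $1-\delta$, the model $M^*$ is never eliminated, and every while-loop ends after fewer than $T$ iterations.*

#### 4.2.2 Halving with Majority Policies

We would like $\pi$ to maximize a weighted sum of the models' returns. However, a sum of returns from different MDPs need not have a convex set of maximizers, so Kakutani's theorem does not apply to it. We therefore replace the return by
$$U_M(\sigma;\pi)=\sum_{h=1}^H\ \max_{\tau\in\Pi}\ J_M\big((\pi_{<h},\sigma_h,\tau_{>h});\pi\big).$$
The policy $(\pi_{<h},\sigma_h,\tau_{>h})$ follows $\pi$ before step $h$, follows $\sigma$ at step $h$, and follows $\tau$ afterwards.

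**Lemma 4.3 (Affine Form of the NE Gap).** *For all $M,N\in\mathcal M$:*

1. *$U_M(\sigma;\pi)$ is continuous in $(\sigma,\pi)$ and affine in $\sigma$;*
2. *$|U_M(\sigma;\pi)-U_N(\sigma;\pi)|\le H\rho_\pi(M,N)$;*
3. *$\mathcal E_M(\pi)=\max_\sigma U_M(\sigma;\pi)-U_M(\pi;\pi)$.*

*Proof.* Continuity and (2) hold term by term. By backward induction, the MDP $M(\pi)$ has a policy that is optimal from every state at every step. This policy attains each maximum over $\tau$, whatever $\sigma$ is. With $\tau$ fixed, the $h$-th term is affine in $\sigma_h$. This proves (1).

For (3), let $v_h=\max_\tau J_M((\pi_{<h},\tau_{\ge h});\pi)$ for $h\in[H+1]$. The $h$-th term depends on $\sigma$ only through $\sigma_h$. Its maximum is $v_h$, and its value at $\sigma_h=\pi_h$ is $v_{h+1}$. So the right side of (3) equals
$$\sum_{h=1}^H(v_h-v_{h+1})=v_1-v_{H+1}=\mathcal E_M(\pi).\qquad\blacksquare$$

**Theorem 4.4 (Majority Policy).** *Every nonempty $\mathcal V\subseteq\mathcal M$ has a majority policy.*

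*Proof.* For $N\in\mathcal V$, define
$$w_N(\pi)=\max_{\substack{N\in\mathcal C\subseteq\mathcal V\\|\mathcal C|>|\mathcal V|/2}}\big[\eta-\operatorname{diam}_\pi(\mathcal C)\big]^+,\qquad G(\sigma;\pi)=\sum_{N\in\mathcal V}w_N(\pi)\,U_N(\sigma;\pi).$$
The weight $w_N(\pi)$ is continuous in $\pi$. It is positive exactly when $N$ belongs to a tight majority at $\pi$.

The function $G$ is continuous, and it is affine in $\sigma$. Hence $\pi\mapsto\arg\max_\sigma G(\sigma;\pi)$ has a closed graph and nonempty convex values. By Kakutani's theorem, some $\pi$ satisfies
$$G(\sigma;\pi)\le G(\pi;\pi)\quad\text{for all }\sigma\in\Pi.$$

Suppose that $M$ belongs to a tight majority at this $\pi$, so that $W=\sum_Nw_N(\pi)>0$. Any two majorities share a model. Therefore $\rho_\pi(M,N)<2\eta$ for every $N$ with $w_N(\pi)>0$. For each such $N$ and every $\sigma$, Lem. 4.3(2) gives
$$U_M(\sigma;\pi)-U_M(\pi;\pi)\le U_N(\sigma;\pi)-U_N(\pi;\pi)+4H\eta .$$
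Averaging with the weights $w_N(\pi)/W$, we obtain
$$U_M(\sigma;\pi)-U_M(\pi;\pi)\le\frac{G(\sigma;\pi)-G(\pi;\pi)}{W}+4H\eta\le\varepsilon .$$
By Lem. 4.3(3), $\mathcal E_M(\pi)\le\varepsilon$. $\blacksquare$

All the weights may vanish at the fixed point. In that case there is no tight majority, so the round cannot end without halving $\mathcal V$. This is why no case distinction is needed.

**Proof of Thm. 4.1.** Work on the event of Thm. 4.2. Every while-loop ends, so the algorithm returns in some round $k\le\log_2|\mathcal M|+1$.

In that round, the surviving models have diameter less than $\eta$, and they form more than half of the set with which the round began. They are therefore a tight majority at $\pi$. They include $M^*$, so $\pi$ is an $\varepsilon$-NE of $M^*$.

The number of trajectories is at most $2(T-1)(\log_2|\mathcal M|+1)$, which is the stated bound. $\blacksquare$

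## 5 Conclusion

The reduction from MFGs to single-agent RL rests on two facts: the NE gap is the optimality gap of an affine function, and any two majorities intersect. Like HHK's theorem, our result concerns samples only, and we do not give an efficient way to compute a majority policy. We have also not determined the optimal dependence on $H$ and $\log|\mathcal M|$.

## Outline of the Appendix

- Appx. A proves Thm. 4.2.
- Appx. B states the classical results we cite and proves three basic lemmas.
- Appx. C justifies Remark 3.3. It is not used in the proof.

## A Proof for the Single-Agent Step

**Step 1: The likelihood event.** We apply Lem. B.1 with the following observations:

- each transition of a $(\sigma,\pi)$-trajectory is one observation, made after $(s_h,a_h)$ is revealed;
- each entire $(\pi,\pi)$-trajectory is one observation.

The resulting log-likelihood differs from $\ell$ by a term common to all models. So, with probability at least $1-\delta/2$, after every iteration and for every $M$,
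$$\ell(M)-\ell(M^*)+\tfrac14\sum_j\|p_{M,j}-p_{M^*,j}\|_1^2\le\beta .$$
Here $p_{M,j}$ is the law that $M$ predicts for the $j$-th observation, and $j$ ranges over the observations so far.

On this event, $\ell(M^*)\ge\ell(M)-\beta$ for all $M$, so $M^*$ is never eliminated. Every surviving $M$ then has $\ell(M)\ge\ell(M^*)-\beta$, and hence
$$\sum_j\|p_{M,j}-p_{M^*,j}\|_1^2\le8\beta. \tag{1}$$

**Step 2: Each iteration exposes an error.** Fix a round, with reference policy $\pi$. Let $\sigma_t$ be the policy chosen in its $t$-th iteration, and let $x_{t,h}$ be the state-action pair at step $h$ of the $(\sigma_t,\pi)$-trajectory.

By the choice of $\sigma_t$ and the triangle inequality, some model $M_t$ in the current $\mathcal V$ satisfies
$$|J_{M_t}(\sigma_t;\pi)-J_{M^*}(\sigma_t;\pi)|\ge\eta/2=2H\alpha .$$
Take the first such model in a fixed ordering, so that $M_t$ is determined before the queries of iteration $t$. Define
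$$f_{t,h}(x)=\|P^\pi_{M_t,h}(\cdot|x)-P^\pi_{M^*,h}(\cdot|x)\|_1,\qquad \gamma_t=\max_{h}\|\mu^\pi_{M_t,h}-\mu^\pi_{M^*,h}\|_1,$$
and let $Y_t=\frac1H\sum_hf_{t,h}(x_{t,h})\in[0,2]$. Write $\mathbb E_t$ for expectation given the history before those queries. Lem. B.2, divided by $H$, gives
$$2\alpha\le\mathbb E_tY_t+L_r\gamma_t. \tag{2}$$

Set $Y_t=0$ if iteration $t$ does not take place. By Azuma's inequality,
$$\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}Y_t+\sqrt{BT}, \tag{3}$$
except with probability $e^{-B/8}\le\delta/(2|\mathcal M|)$. There are at most $\lfloor\log_2|\mathcal M|\rfloor+1\le|\mathcal M|$ rounds. So, with probability at least $1-\delta$, the event of Step 1 occurs and (3) holds in every round.

Work on this event, and suppose for a contradiction that some round performs $T$ iterations.

**Step 3: The total error is small.** The density $\mu^\pi_{M,h}$ is a marginal of the law that $M$ predicts for a $(\pi,\pi)$-trajectory. Thus each of the round's first $t-1$ such trajectories contributes at least $\gamma_t^2$ to (1) for $M=M_t$. Since also $\gamma_t^2\le4$, for all $h$ and $t\le T$ we have
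$$\sum_{i<t}f_{t,h}(x_{i,h})^2+t\gamma_t^2\le8\beta+4=B. \tag{4}$$
In particular,
$$\sum_{t\le T}\gamma_t\le\sum_{t\le T}\sqrt{B/t}\le2\sqrt{BT}. \tag{5}$$

We claim that, for every $h$,
$$\sum_{t\le T}f_{t,h}(x_{t,h})\le\alpha T+\frac{2DB}{\alpha}+2\sqrt{DBT}. \tag{6}$$
If $D=d_{\rm I}(\alpha)$, this follows from (4) and Lem. B.3, because $f_{t,h}\in\mathcal F^{\rm I}_{\pi,h}$.

Otherwise $D=(1+L_T)^2d_{\rm II}(\alpha)$. Define $g_{t,h}\in\mathcal F^{\rm II}_{\pi,h}$ in the same way as $f_{t,h}$, but with the kernel of $M_t$ evaluated at $\mu^\pi_{M^*,h}$. Assumption 2 gives $|f_{t,h}-g_{t,h}|\le L_T\gamma_t$ pointwise. By (4),
$$\Big(\sum_{i<t}g_{t,h}(x_{i,h})^2\Big)^{1/2}\le\sqrt B+L_T\gamma_t\sqrt t\le(1+L_T)\sqrt B .$$
Lem. B.3 now gives $\sum_tg_{t,h}(x_{t,h})\le\alpha T+2DB/\alpha$. By (5), replacing $g$ with $f$ adds at most $2L_T\sqrt{BT}\le2\sqrt{DBT}$. This proves (6).

**Step 4: Comparing the bounds.** Let $\Lambda=D+L_r^2$. Sum (2) over $t\le T$ and apply (3), (5) and (6). This gives
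$$\alpha T\le\frac{2DB}{\alpha}+\big(2\sqrt D+1+2L_r\big)\sqrt{BT}\le\frac{2\Lambda B}{\alpha}+4\sqrt{\Lambda BT},$$
where we used $D\ge1$ and $3\sqrt D+2L_r\le\sqrt{13\Lambda}$.

Hence $y=\alpha\sqrt{T/(\Lambda B)}$ satisfies $y^2\le2+4y$, which forces $y<5$. The definition of $T$ gives $y\ge5$, a contradiction. $\blacksquare$

## B Basic Lemmas

### B.1 Classical Results

- **Kakutani (1941).** Let $K\subset\mathbb R^m$ be nonempty, compact and convex. Suppose $\Phi$ maps each point of $K$ to a nonempty convex subset of $K$ and has a closed graph. Then $z\in\Phi(z)$ for some $z$.
- **Ville (1939).** A nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\sup_nZ_n\ge c)\le1/c$ for every $c>0$.
- **Azuma (1967).** Martingale differences with $|X_t|\le c$ satisfy $\Pr(\sum_{t\le T}X_t\ge\lambda)\le e^{-\lambda^2/(2c^2T)}$ for every $\lambda>0$.

### B.2 Other Lemmas

**Lemma B.1 (Likelihood).** *Let $z_1,z_2,\dots$ be adaptively collected observations, each taking finitely many values. Suppose that each $M\in\mathcal M$ specifies a law $p_{M,j}$ for $z_j$ as a function of the preceding history, and that the true conditional law is $p_{M^*,j}$. With probability at least $1-\delta/2$, for all $n$ and $M$,*
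$$\sum_{j\le n}\Big(\log\frac{p_{M,j}(z_j)}{p_{M^*,j}(z_j)}+\frac14\|p_{M,j}-p_{M^*,j}\|_1^2\Big)\le\beta .$$

*Proof.* For distributions $p$ and $q$, let
$$b=\sum_z\sqrt{p(z)q(z)}=\mathbb E_{z\sim q}\sqrt{p(z)/q(z)}.$$
Write $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$. Cauchy–Schwarz gives $\|p-q\|_1^2\le(2-2b)(2+2b)$, so
$$b\le\sqrt{1-\|p-q\|_1^2/4}\le e^{-\|p-q\|_1^2/8}.$$
Let $S_n$ be the sum in the statement, held constant once sampling stops. The last inequality shows that $e^{S_n/2}$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality with $c=e^{\beta/2}=2|\mathcal M|/\delta$, and take a union bound over $M$. $\blacksquare$

**Lemma B.2 (Simulation).** *Let $\mathbb E$ denote expectation over a trajectory of $\sigma$ in $M^*(\pi)$, and let $x_h=(s_h,a_h)$. For every $M\in\mathcal M$,*
$$|J_M(\sigma;\pi)-J_{M^*}(\sigma;\pi)|\le\sum_{h=1}^H\Big(\mathbb E\|P^\pi_{M,h}(\cdot|x_h)-P^\pi_{M^*,h}(\cdot|x_h)\|_1+L_r\|\mu^\pi_{M,h}-\mu^\pi_{M^*,h}\|_1\Big).$$

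*Proof.* Let $V_h:\mathcal S\to[0,1]$ be the value function of $\sigma$ in $M(\pi)$, with $V_{H+1}=0$. Telescoping and the Bellman equation give
$$\begin{aligned}
J_M(\sigma;\pi)&=\sum_h\mathbb E\big[V_h(s_h)-V_{h+1}(s_{h+1})\big]\\
&=\sum_h\mathbb E\big[r^\pi_{M,h}(x_h)+\langle P^\pi_{M,h}(\cdot|x_h)-P^\pi_{M^*,h}(\cdot|x_h),\,V_{h+1}\rangle\big].
\end{aligned}$$
Subtract $J_{M^*}(\sigma;\pi)=\sum_h\mathbb E\,r^\pi_{M^*,h}(x_h)$. Then apply Assumption 2 to the rewards and $\|V_{h+1}\|_\infty\le1$ to the inner products. $\blacksquare$

**Lemma B.3 (Pigeonhole).** *Let $d=\dim(\mathcal F,\alpha)$ and $R\ge4$. Suppose $f_1,\dots,f_T\in\mathcal F$ and $x_1,\dots,x_T$ satisfy $\sum_{i<t}f_t(x_i)^2\le R$ for all $t$. Then*
$$\sum_{t\le T}f_t(x_t)\le\alpha T+\frac{2dR}{\alpha}.$$

*Proof.* Fix $u\in[\alpha,2]$ and create $\lceil R/u^2\rceil\le2R/u^2$ empty lists. Go through the indices $t$ with $f_t(x_t)>u$ in increasing order. Append each to a list whose current members $i$ satisfy $\sum_if_t(x_i)^2\le u^2$. Such a list exists, because these sums total at most $R$ over all lists.

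Each list indexes a $u$-independent sequence, so it has at most $d$ members. Thus at most $2dR/u^2$ indices have $f_t(x_t)>u$. It follows that
$$\sum_tf_t(x_t)=\int_0^2\#\{t:f_t(x_t)>u\}\,du\le\alpha T+\int_\alpha^2\frac{2dR}{u^2}\,du\le\alpha T+\frac{2dR}{\alpha}.\qquad\blacksquare$$

## C Details about the Conventions in Remark 3.3

HHK invoke two lemmas of Huang, Yardim and He (2024): one on the difference of NE gaps and one on eluder sums. That paper assumes Lipschitz continuity for all pairs of densities, and its eluder dimension allows all larger scales. The examples below show that HHK's bound fails for every algorithm if either convention in Remark 3.3 is dropped.

Take $K$ large, $H=2$, $\mathcal S=\{0,1\}$, $\mathcal A=[K]$ and $\varepsilon=1/10$. In all models $M_1,\dots,M_K$, let $s_1=s_3=0$ and $r_1=0$.

**Densities from different models.** In $M_i$, let $s_2=1$ with probability $i/K^2$, regardless of the input. Let $r_2(s,a,\mu)=\frac12\mathbf 1\{\mu(1)=a/K^2\}$.

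Each model induces a single density at each step. So a Lipschitz condition imposed on one model at a time holds with $L_T=L_r=0$. Moreover $d_{\rm I}=1$, because all discrepancy functions are constant.

**Larger scales.** In $M_i$, let $s_2=1$ with probability $i/K^2+\frac12\mathbf 1\{a_1=i\}$. Let $r_2(s,a,\mu)=s/2$.

Assumption 2 holds with $L_r=0$ and $L_T=K^2$, which gives $\varepsilon'=O(K^{-4})$. Any two distinct models differ by at least $2/K^2>\varepsilon'$ at every first-step input. So no sequence of length two is independent at the single scale $\varepsilon'$.

**Both examples need $\Omega(K)$ trajectories.** An $\varepsilon$-NE of $M_i$ must favor action $i$, meaning that it plays $i$ in state $0$ with probability greater than $1/2$. This applies at step 2 in the first example and at step 1 in the second.

Choose $i$ uniformly at random. Couple a learner making $n$ queries with a dummy run in which all states and rewards are zero. The dummy run plays $i$, or outputs a policy favoring $i$, with probability at most $(2n+1)/K$. Until $i$ is played, each query separates the two runs with probability at most $1/K$. The learner therefore succeeds with probability at most $(3n+1)/K$. In each example, dropping the corresponding convention would promise success with $\operatorname{polylog}(K)$ trajectories.
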